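\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Cost of Rational Probabilities\\ in Hidden Markov Models Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model, or labelled Markov chain, assigns a probability to every finite word. When all these probabilities are rational, one may ask whether the transition probabilities can be made rational too, and how many states this takes. We show that the first question is undecidable, already for chains with ten states over $\Q(\sqrt2)$, and that the number of states, when finite, has no computable bound. We also exhibit arbitrarily large chains that are minimal over $\Q$ but equivalent to three-state chains over $\Q(\sqrt2)$. Finally, given finitely many real number fields, we construct a process with rational word probabilities that is generated by some finite chain over a field $\F\subseteq\R$ if and only if $\F$ contains one of them.
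\end{abstract}

\section{Introduction}

A labelled Markov chain (henceforth a \emph{chain}) is a finite Markov chain that emits a letter on each transition. An observer sees the letters but not the states. Two chains are \emph{equivalent} if they emit every finite word with the same probability. Finding a smallest chain equivalent to a given one is a classical problem of automata theory and verification; see Paz~\cite{Paz} and Kiefer and Wachter~\cite{KW}.

This problem is a dynamic form of nonnegative matrix factorization (NMF). If a chain with $n$ states emits the word $w$ with probability $p(w)$, then it provides an NMF of inner dimension $n$ of the infinite matrix $(p(uv))_{u,v}$. Chistikov, Kiefer, Maru\v{s}i\'c, Shirmohammadi, and Worrell~\cite{CKMSW} answered a question of Cohen and Rothblum~\cite{CR} by finding a rational matrix whose nonnegative rank is $5$ over $\Q(\sqrt2)$ and $6$ over $\Q$. They deduced that minimizing a rational chain can require irrational transition probabilities~\cite{CKMSWsoda}. Rational chains are the ones that a finite-state machine can run exactly with a fair coin (cf.~\cite{KY}), so their result raises the following problem.
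\begin{quote}
\textsc{Problem.} Suppose that a chain emits every word with rational probability. Can one tell whether it has a rational equivalent? How many states may that equivalent need? If there is none, which irrational numbers are required?
\end{quote}
In this paper we show that one cannot tell, that the number of states exceeds every computable bound, and that any finite list of real number fields can be prescribed as the alternatives.

\subsection*{Discussion}

For finite matrices the corresponding questions have mild answers. A rational matrix $M$ always has the rational NMF $I\cdot M$. Moreover, the use of $\sqrt2$ saves at most a factor of two. Indeed, let $M=WH$ be an NMF over $\Q(\sqrt2)$, and replace $\sqrt2$ in $W$ by close rational approximations from below and from above. This gives nonnegative rational matrices $W^-,W^+$ of which $W$ is a convex combination. The linear system $M=(W^-\ W^+)H'$, $H'\ge0$, is then feasible and so has a rational solution. Shitov's universality theorem~\cite{Shitov} shows that an NMF can require any real algebraic number, but this concerns factorizations of one prescribed inner dimension.

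For automata, the closest earlier work is on Fatou extensions of semirings~\cite[Chapter~7]{BR}. Over a one-letter alphabet, irrational weights can always be removed if enough states are added; this follows from a theorem of Soittola~\cite{Soittola}. Over two letters, Reutenauer~\cite{Reutenauer} found a rational-valued series, built from the golden ratio, that has a nonnegative real representation and no nonnegative rational one. Denis and Esposito~\cite{DE} obtained the same conclusion for probability distributions on words. These examples show that the first question of our problem is nontrivial. They do not address its decidability, nor the size of rational equivalents that do exist.

Our first two constructions share one idea. Chains that generate a given process correspond to invariant polyhedral cones~\cite{Heller}. We add the constant $1$ to a series of Reutenauer's type, which moves its irrational structure to the hyperplane at infinity. A real cone may meet this hyperplane, and can then have very few generators. A rational cone may not, so it must be the cone over a \emph{bounded} invariant polytope. Rationality is thereby converted into a geometric condition. In the plane we force the bounded polytope to have many vertices. In higher dimension we make its existence depend on the run of a Turing machine.

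For the latter step we borrow several devices: the encoding of Post's correspondence problem by a squared difference (see Blondel and Canterini~\cite{BC}), a passage to positive matrices in the spirit of Turakainen~\cite{Turakainen}, and the restart letter of Blondel and Tsitsiklis~\cite{BT}. Fijalkow et al.~\cite{Monniaux} used instances whose partial solutions die out to construct semilinear invariants. We use such instances to construct convex ones. Our third construction, which prescribes the fields, rests instead on the Galois conjugates of growth rates.

From the computational perspective, Shitov's theorem ties the nonnegative rank over $\Q$ to Hilbert's tenth problem over $\Q$, whose undecidability was announced in 2026~\cite{OpenAI,BB}. That connection concerns a bounded number of states. Our problem has no such bound, and our proofs do not use those results.

\section{Preliminaries}

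Throughout, $\F$ denotes a subfield of $\R$. Vectors are rows, except for final vectors and the all-ones column~$\vone$. The empty word is written $\epsilon$.

\subsection{Series and Chains}

A \emph{series} over a finite alphabet $\Sigma$ is a function $f\colon\Sigma^*\to\R$. It is \emph{positive} or \emph{rational-valued} if all its values are positive or rational, respectively. A \emph{representation} of $f$ of dimension $n$ consists of an initial vector $\alpha\in\R^n$, matrices $\mu(a)\in\R^{n\times n}$ for $a\in\Sigma$, and a final vector $\eta\in\R^n$ such that
\[
f(w)=\alpha\,\mu(w)\,\eta,\qquad\text{where }\mu(a_1\cdots a_k)=\mu(a_1)\cdots\mu(a_k).
\]
We write $\ord_\F(f)$ for the least dimension of a representation whose entries are nonnegative elements of $\F$, and put $\ord_\F(f)=\infty$ if there is none. If $\ord_\F(f)$ is finite, $f$ is \emph{$\F$-realizable}.

We use the following standard facts~\cite{BR}. Characteristic series of regular languages are $\Q$-realizable. The $\F$-realizable series are closed under nonnegative $\F$-linear combinations, under the Cauchy product $(f\cdot g)(w)=\sum_{uv=w}f(u)g(v)$, and under the star $f^*=\sum_{k\ge0}f^k$ when $f(\epsilon)=0$. For sums and Cauchy products the dimensions add. A series over a subalphabet is extended by zero, and a sequence is regarded as a series over one letter.

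\begin{theorem}[Soittola~\cite{Soittola}; see {\cite[Chapter~8]{BR}}]\label{thm:soittola}
A linear recurrent sequence of nonnegative elements of $\F$ is $\F$-realizable if its minimal polynomial has exactly one root of maximal modulus.
\end{theorem}

A \emph{chain} with $n$ states is a nonnegative representation $(\pi,\mu,\vone)$ of dimension $n$ with $\pi\vone=1$ and $\sum_a\mu(a)\vone=\vone$. It is \emph{stationary} if $\pi\sum_a\mu(a)=\pi$. The series $p$ that it represents is its \emph{process}; thus $p(w)$ is the probability that the output starts with $w$. We write $\st_\F(p)$ for the least number of states of a chain over $\F$ with process $p$, again allowing $\infty$.

The next lemma lets us work with series and ignore normalization.

\begin{lemma}\label{lem:renewal}
Let $f$ be a positive, rational-valued, $\R$-realizable series over $\Sigma$. There is a positive, rational-valued process $p$ over $\Sigma\cup\{\$\}$, generated by a stationary chain, such that $\st_\F(p)=\ord_\F(f)$ for every $\F$. From a nonnegative representation of $f$ of dimension $n$ over $\Q(\sqrt2)$ one can compute such a stationary chain over $\Q(\sqrt2)$ with at most $n$ states.
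\end{lemma}

\begin{proof}
Take a nonnegative representation of $f$ and a rational $q>0$ such that the row sums of $q\sum_a\mu(a)$ are less than $1$. For $w\in\Sigma^*$ put
\[
Z=\sum_u q^{|u|}f(u),\qquad g(w)=q^{|w|}f(w)/Z,
\]
\[
g_L(w)=\sum_u g(uw),\qquad g_R(w)=\sum_v g(wv),\qquad g_{LR}(w)=\sum_{u,v}g(uwv).
\]
A power series with rational coefficients that is a rational function over $\R$ is one over $\Q$. Grouping the terms by length, we see that $Z$ is rational, and then that the other three sums are. With $\ell=g_{LR}(\epsilon)$, define for $w,w_0,\dots,w_j\in\Sigma^*$ and $j\ge1$
\begin{equation}\label{eq:p}
p(w)=\frac{g_{LR}(w)}{\ell},\qquad
p(w_0\$w_1\$\cdots\$w_j)=\frac{g_L(w_0)\,g(w_1)\cdots g(w_{j-1})\,g_R(w_j)}{\ell}.
\end{equation}

Now consider any nonnegative representation of $f$ over $\F$. Rescale it to a representation $(\alpha,\mu,\eta)$ of $g$, and delete the states that lie on no path from the support of $\alpha$ to that of $\eta$. Let $A=\sum_{a\in\Sigma}\mu(a)$. Since $\sum_k\alpha A^k\eta=1$, the sum $\sum_kA^k$ converges. The vectors $x=\alpha(I-A)^{-1}$ and $y=(I-A)^{-1}\eta$ are therefore positive, have entries in $\F$, and satisfy $x\eta=\alpha y=1$ and $xy=\ell$.

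Put $\mu(\$)=\eta\alpha$. Then $x$ and $y$ are left and right fixed vectors of $A+\mu(\$)$, and~\eqref{eq:p} says that $p(w)=x\mu(w)y/\ell$ for all words $w$. With $Y=\diag(y)$, the initial vector $xY/\ell$ and the matrices $Y^{-1}\mu(a)Y$ form a stationary chain with process $p$. This construction is effective and gives $\st_\F(p)\le\ord_\F(f)$.

Conversely, $f(w)=Z\ell q^{-|w|}p(\$w\$)$, so a chain for $p$ over $\F$ gives a nonnegative representation of $f$ over $\F$ of the same dimension.
\end{proof}

\subsection{Invariant Cones}

A \emph{rational cone} is the set of nonnegative real combinations of finitely many rational vectors; it may contain lines. We recall the two directions of the classical correspondence between cones and nonnegative representations~\cite{Heller,BR}.

\begin{lemma}\label{lem:cone-to-rep}
Let $(\alpha,\mu,\eta)$ be a representation of $f$ with rational entries of arbitrary sign. Suppose that a cone $K$ generated by $n$ rational vectors contains $\alpha$, satisfies $K\mu(a)\subseteq K$ for all $a$, and satisfies $z\eta\ge0$ for all $z\in K$. Then $\ord_\Q(f)\le n$.
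\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be the generators. Write $\alpha$ and each $z_i\mu(a)$ as nonnegative combinations of them. The coefficients can be taken rational, because they solve rational linear systems. They give the initial vector and the matrices, and the final vector is $(z_i\eta)_i$.
\end{proof}

In the other direction, let $(\alpha,\mu,\eta)$ be a nonnegative rational representation of $f$ of dimension $n$. The $n$ series $w\mapsto(\mu(w)\eta)_i$ generate a cone $\mathcal C$ of nonnegative series, which we call the \emph{state cone}. It contains $f$. It is also \emph{shift-invariant}: if $g\in\mathcal C$ and $a$ is a letter, then $w\mapsto g(aw)$ lies in $\mathcal C$. Restricting all its members to a subalphabet gives another shift-invariant cone with $n$ generators.

\begin{lemma}\label{lem:rep-to-cone}
Let $\mathcal C$ be a cone generated by $n$ rational-valued series, and let $g_1,\dots,g_k$ be rational-valued series. Then $K=\{z\in\R^k:\sum_jz_jg_j\in\mathcal C\}$ is a rational cone with at most $2^n$ nonempty faces.
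\end{lemma}

\begin{proof}
Let $f_1,\dots,f_n$ generate $\mathcal C$. The pairs $(z,c)$ with $\sum_jz_jg_j=\sum_ic_if_i$ form a subspace of $\R^{k+n}$ defined over $\Q$. The inequalities $c_i\ge0$ cut out a rational cone in this subspace, each of whose faces is obtained by setting some of the $c_i$ to zero. The cone $K$ is its projection, and distinct faces of $K$ have distinct faces as preimages.
\end{proof}

\section{Main Results}

All processes in the following three theorems can be taken positive and generated by stationary chains.

\begin{theorem}\label{thm:undecidable}
There is a fixed alphabet for which the following holds. Consider chains over $\Q(\sqrt2)$ with at most ten states whose process $p$ is rational-valued.
\begin{enumerate}
\item It is undecidable whether such a chain is equivalent to a rational chain.
\item Among those that are, $\st_\Q(p)$ is not bounded by any computable function of the length of the description of the chain.
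\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:three}
For infinitely many $n$ there is a rational chain with $n$ states over a five-letter alphabet that has no smaller rational equivalent, but is equivalent to a chain with three states over $\Q(\sqrt2)$.
\end{theorem}

\begin{theorem}\label{thm:fields}
Let $\mathbb K_1,\dots,\mathbb K_m\subseteq\R$ be number fields, with $m\ge1$. There is a rational-valued process $p$ over a three-letter alphabet such that, for every field $\F\subseteq\R$,
\[
\st_\F(p)<\infty\quad\Longleftrightarrow\quad \mathbb K_i\subseteq\F\text{ for some }i.
\]
\end{theorem}

\begin{remark}
The number three in Theorem~\ref{thm:three} is optimal; see Appendix~\ref{app:free}. Theorem~\ref{thm:fields} with $m=1$ shows that every real algebraic number is indispensable for some rational-valued process, however many states are allowed. With $m=2$ it shows that a process need not have a smallest field of definition: either one of $\sqrt2$ and $\sqrt3$ may suffice although $\Q$ does not.
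\end{remark}

In Section~\ref{sec:proof} we prove the following statements about series.

\begin{proposition}\label{prop:series}
There are positive, rational-valued series with the following properties.
\begin{enumerate}
\item For every $n$ there is a series $f$ over four letters with $\ord_{\Q(\sqrt2)}(f)\le3$ and $n<\ord_\Q(f)<\infty$.
\item Fix a deterministic Turing machine with an accepting and a rejecting halting state. From an input $e$ one can compute a nonnegative representation of dimension $10$ over $\Q(\sqrt2)$ of a series $f_e$, whose alphabet does not depend on $e$. There is a decidable predicate $\Cert(e,n)$ such that:
\begin{enumerate}
\item if $e$ is rejected, then $\ord_\Q(f_e)<\infty$;
\item if $\ord_\Q(f_e)\le n$, then $\Cert(e,n)$ holds;
\item if $e$ is accepted, then $\Cert(e,n)$ fails for all $n$.
\end{enumerate}
\item For real algebraic numbers $\theta_1,\dots,\theta_m$ there is a series over two letters that is $\F$-realizable if and only if $\F$ contains some $\theta_i$.
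\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:undecidable}--\ref{thm:fields}]
Theorem~\ref{thm:three} follows from item~1 and Lemma~\ref{lem:renewal}, by taking a smallest rational chain for the resulting process. Theorem~\ref{thm:fields} follows from item~3 and the same lemma, with $\theta_i$ a primitive element of $\mathbb K_i$.

For Theorem~\ref{thm:undecidable}, choose a machine whose sets of rejected and accepted inputs are recursively inseparable~\cite{Rogers}. That is, no decidable set contains all rejected inputs and no accepted one. Item~2 and Lemma~\ref{lem:renewal} turn each input $e$ into a chain with at most ten states and process $p_e$. The number $\st_\Q(p_e)$ is finite if $e$ is rejected, by~(a), and infinite if $e$ is accepted, by~(b) and~(c). This proves the first assertion. If the second failed, we could compute from $e$ a number $n(e)$ that bounds $\st_\Q(p_e)$ whenever the latter is finite. The decidable set $\{e:\Cert(e,n(e))\}$ would then separate the rejected inputs from the accepted ones.
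\end{proof}

\section{Proof of Proposition~\ref{prop:series}}\label{sec:proof}

Section~\ref{sec:geometry} contains the lemma that turns rationality into boundedness. We apply it to item~1 in Section~\ref{sec:three} and to item~2 in Section~\ref{sec:ten}. Section~\ref{sec:fields} proves item~3 and is independent of the others.

\subsection{Geometry behind the Proof}\label{sec:geometry}

Write $r\mapsto\bar r$ for the nontrivial automorphism of $\Q(\sqrt2)$. We call vectors and matrices of the forms
\[
(r,\bar r)\qquad\text{and}\qquad\begin{pmatrix}r&s\\ \bar s&\bar r\end{pmatrix},\qquad r,s\in\Q(\sqrt2),
\]
\emph{balanced}. They are exactly the vectors and matrices that become rational in the basis $(1,1)$, $(\sqrt2,-\sqrt2)$. In particular, they are dense among all real vectors and matrices. We apply Lemmas~\ref{lem:cone-to-rep} and~\ref{lem:rep-to-cone} in this basis without further mention. Note that $x\vone$ is rational for balanced $x$, and that a nonzero balanced vector has no zero coordinate.

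Let $\l=(2+\sqrt2)/4$, so that $0<\bar\l<\l<1$. For two letters $c,d$ and for $v\in\{c,d\}^*$ put
\[
D_c=\diag(\l,\bar\l),\qquad D_d=\diag(\bar\l,\l),\qquad \tau(v)=\tfrac12(1,1)D_v\vone,
\]
where $D_v$ is the product of the matrices along $v$. The series $\tau$ is a variant of Reutenauer's example. It is positive and rational-valued, and $\ord_{\Q(\sqrt2)}(\tau)\le2$.

\begin{lemma}\label{lem:one-plus-tau}
The series $1+\tau$ over $\{c,d\}$ is $\Q$-realizable.
\end{lemma}

\begin{proof}
In the coordinates $(y_1,y_2)$ of the above basis, the two matrices act by
\[
(y_1,y_2)\mapsto\tfrac14(2y_1\pm2y_2,\ \pm y_1+2y_2).
\]
Both preserve the square $[-1,1]^2$. The initial point is $(1,0)$, and $\tau$ is the coordinate $y_1$. Apply Lemma~\ref{lem:cone-to-rep} to the cone generated by the four vectors $(1,\pm1,\pm1)$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $0<\delta\le1$, and let $K\subseteq\R\times\R^2$ be a cone generated by finitely many vectors $(t,x)$ with $x$ balanced. Suppose that $t+\frac12x\vone\ge0$ on $K$, and that $K$ is invariant under $(t,x)\mapsto(t,\delta xD_c)$ and $(t,x)\mapsto(t,\delta xD_d)$. Then there is a constant $C$ such that $|x_1|,|x_2|\le Ct$ on $K$.
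\end{lemma}

\begin{proof}
For $(t,x)\in K$ and all $k\ge0$, invariance gives
\[
t+\tfrac12\delta^k(\l^kx_1+\bar\l^kx_2)\ge0,\qquad
t+\tfrac12\delta^k(\bar\l^kx_1+\l^kx_2)\ge0 .
\]
Letting $k\to\infty$ shows that $t\ge0$. If $t=0$, then dividing by $(\delta\l)^k$ first shows that $x_1,x_2\ge0$. Since the generators are balanced, every nonzero generator with $t=0$ has $x_1>0$ and $x_2>0$.

Suppose that there is such a generator $(0,x)$. As $K$ is closed, it contains
\[
\lim_{k\to\infty}(0,\l^{-k}xD_c^k)=(0,x_1,0).
\]
This nonzero vector must be a nonnegative combination of generators with $t=0$. That is impossible, because its last coordinate vanishes. Hence all nonzero generators have $t>0$, and the lemma follows.
\end{proof}

\subsection{Three States}\label{sec:three}

In this section we prove Proposition~\ref{prop:series}~(1). We first find two matrices whose invariant polygons have many vertices. Given $n$, let
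\[
N=2^{n+1}+5,\qquad \rho=\frac{2N-1}{2N+1},\qquad \kappa=\frac1{N\rho^N},\qquad \gamma(k)=\kappa k\rho^k .
\]
For $k\ge1$, the ratio $\gamma(k+1)/\gamma(k)$ exceeds $1$ if $k<N$ and is less than $1$ if $k\ge N$. So $\gamma(k)\le1$ for all integers $k\ge0$, with equality only at $k=N$. Put
\[
J=\rho\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad R=\kappa\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\]
By a polygon we mean the convex hull of a nonempty finite subset of $\R^2$.

\begin{claim}\label{cl:polygon}
A polygon $\Pi\subseteq\R_+^2$ with $\Pi\ne\{0\}$ that is invariant under $J$ and $R$ has more than $2^n+2$ vertices.
\end{claim}

\begin{proof}
Let $h$ be the maximum of $x_2$ on $\Pi$. It is positive, since $(xJ)_2=\rho(x_1+x_2)$. Applying $R$ to a maximizer shows that $\Pi$ contains the points $x^{(i)}=(\kappa h,0)J^i$ for $i\ge0$. By invariance, the inequality $(xJ^j)_2\le h$ is valid on $\Pi$ for each $j\ge0$. Moreover,
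\[
(x^{(i)}J^j)_2=h\,\gamma(i+j).
\]
For $0\le j\le N$, the face defined by the $j$th inequality therefore contains $x^{(i)}$ exactly when $i=N-j$. This gives $N+1$ distinct nonempty faces. A polygon with at most $2^n+2$ vertices has at most $2(2^n+2)+1=N$ of them.
\end{proof}

We have $RJ^kR=\gamma(k)R$ and $J^k\to0$, so the products of $J$ and $R$ form a bounded set. Define a norm on $\R^2$ by $\|x\|=\sup_P\|xP\|_\infty$, where $P$ ranges over these products and the identity. Then $J$ and $R$ have operator norm at most $1$. Fix a rational $\delta\in(0,1]$ such that $A_c=\delta D_c$ and $A_d=\delta D_d$ have norm less than $1$.

For $0<\varepsilon<1$, choose nonnegative balanced matrices $A_a$ and $A_b$ at distance less than $\varepsilon$ from $(1-\varepsilon)J$ and $(1-\varepsilon)R$, respectively. They also have norm less than $1$. Define
\[
f_\varepsilon(w)=1+\tfrac12(1,1)A_w\vone,\qquad w\in\{a,b,c,d\}^* .
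\]
This series is positive and rational-valued, and $\ord_{\Q(\sqrt2)}(f_\varepsilon)\le3$. The next two claims complete the proof of item~1.

\begin{claim}
Each $f_\varepsilon$ is $\Q$-realizable.
\end{claim}

\begin{proof}
Take a norm ball about the origin on which $x\vone\ge-2$. Inside it take a polygon $\Pi_0$ with balanced vertices and with the origin in its interior. The four matrices are strict contractions. So for some $k\ge1$, every $A_w$ with $|w|=k$ maps $\Pi_0\cup\{(1,1)\}$ into $\Pi_0$.

Let $\Pi$ be the convex hull of the images of $\Pi_0\cup\{(1,1)\}$ under all $A_w$ with $|w|<k$. This polygon is invariant and has balanced vertices. It satisfies $x\vone\ge-2$, because the images of $\Pi_0$ stay in the ball and those of $(1,1)$ are nonnegative. Apply Lemma~\ref{lem:cone-to-rep} to the cone over $\{1\}\times\Pi$.
\end{proof}

\begin{claim}
For all sufficiently small $\varepsilon$ we have $\ord_\Q(f_\varepsilon)>n$.
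\end{claim}

\begin{proof}
Suppose that $\ord_\Q(f_\varepsilon)\le n$, and let $\mathcal C$ be the corresponding state cone. Let $K$ consist of the pairs $(t,x)$ for which the series $w\mapsto t+\frac12xA_w\vone$ lies in $\mathcal C$. By Lemma~\ref{lem:rep-to-cone}, $K$ has finitely many generators with $x$ balanced, and it has at most $2^n$ nonempty faces. By shift-invariance, it is invariant under $(t,x)\mapsto(t,xA_s)$ for each letter $s$. Evaluating at the empty word gives $t+\frac12x\vone\ge0$ on $K$.

Lemma~\ref{lem:bounded} now shows that $\{x:(1,x)\in K\}$ is bounded. It is thus an invariant polygon with at most $2^n$ vertices, and it contains $(1,1)$. Intersect it with $\R_+^2$, and rescale so that the largest norm of a point is $1$. We obtain a polygon $\Pi_\varepsilon\subseteq\R_+^2$ with at most $2^n+2$ vertices that is invariant under $A_a$ and $A_b$.

If this happened for arbitrarily small $\varepsilon$, we could pass to a sequence $\varepsilon\to0$ along which the vertices of $\Pi_\varepsilon$ converge. The limit polygon would contain a point of norm $1$ and be invariant under $J$ and $R$. This contradicts Claim~\ref{cl:polygon}.
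\end{proof}

\subsection{Ten States}\label{sec:ten}

In this section we prove Proposition~\ref{prop:series}~(2). We first build a $\Q$-realizable series $g$ that is unbounded if $e$ is accepted, and for which $1-g$ is $\Q$-realizable if $e$ is rejected. We then attach $\tau$ to it.

\subsubsection*{Encoding the computation}

We start from the standard reduction to the modified Post correspondence problem~\cite[Theorem~8.8]{HU}. It provides an alphabet $\Gamma$ of tiles and two nonerasing morphisms $\varphi,\psi\colon\Gamma^*\to\{1,\dots,k\}^*$, all depending only on the machine. It also provides nonempty words $x_0,y_0$ computable from $e$. The words $x(w)=x_0\varphi(w)$ and $y(w)=y_0\psi(w)$ have the following properties.
\begin{itemize}
\item[(P1)] If $e$ is accepted, then $x(w)=y(w)$ for some $w$.
\item[(P2)] If $e$ is rejected, then $x(w)\ne y(w)$ for all $w$, and for all sufficiently long $w$ neither word is a prefix of the other.
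\end{itemize}
To see (P2), recall how the reduction works. As long as one word is a prefix of the other and no accepting state has appeared, $x(w)$ is a prefix of the computation history and is shorter than $y(w)$. The rejecting state occurs in no word $\varphi(a)$, so $x(w)$ cannot pass it. As $\varphi$ is nonerasing, this bounds $|w|$.

Let $B$ be a large integer, and put $\val(x)=\sum_ix_iB^{-i}$. For $w\in\Gamma^*$ define
\[
\Delta=\val(x(w))-\val(y(w)),\qquad \xi=B^{-|x(w)|},\qquad \zeta=B^{-|y(w)|},
\]
\[
s=(\Delta\xi,\ \Delta\zeta,\ \xi^2,\ \xi\zeta,\ \zeta^2,\ \xi^2\zeta^2),\qquad
h(w)=1-\Delta^2+\xi^2\zeta^2/B .
\]
Appending a tile $a$ to $w$ has the effect
\[
\Delta\mapsto\Delta+\val(\varphi(a))\,\xi-\val(\psi(a))\,\zeta,\qquad
\xi\mapsto B^{-|\varphi(a)|}\xi,\qquad \zeta\mapsto B^{-|\psi(a)|}\zeta .
\]
Multiplying out, we find a rational column $q_a$ and a rational matrix $S_a$ such that
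\begin{equation}\label{eq:update}
(\Delta^2,\ s)\mapsto(\Delta^2+sq_a,\ sS_a).
\end{equation}
All entries of $q_a$ and $S_a$ are $O(1/B)$, because the morphisms are nonerasing. The values of $\Delta$ and $s$ at the empty word are also $O(1/B)$, uniformly in $e$.

\begin{claim}\label{cl:seven}
For all large $B$, independently of $e$, the series $h$ has a rational representation of dimension $7$ with positive entries. It is computable from $e$.
\end{claim}

\begin{proof}
By~\eqref{eq:update}, the vector $(1-\Delta^2,s)\in\Q^7$ evolves linearly, and $h$ is a linear function of it. Let $u=(1,0,\dots,0)$. As $B\to\infty$, the initial vector, the matrices, and the final vector of this representation tend to $u$, $u^\top u$, and $u^\top$, respectively.

Let $P$ be a rational matrix whose first row is $\vone^\top$ and whose other rows are a basis of the vectors with coordinate sum zero. Then $uP=\vone^\top$ and $P^{-1}u^\top=\vone/7$. After the change of basis by $P$, all three limits have positive entries.
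\end{proof}

Fix $B>2k+1$ as in Claim~\ref{cl:seven}, and so large that for all $s\in\R^6$ and $a\in\Gamma$,
\begin{equation}\label{eq:contract}
|sq_a|\le\tfrac12\|s\|_\infty,\qquad \|sS_a\|_\infty\le\tfrac12\|s\|_\infty .
\end{equation}

\begin{claim}\label{cl:h}
If $e$ is accepted, then $h(w)>1$ for some $w$. If $e$ is rejected, then the series $1-h$ over $\Gamma$ is $\Q$-realizable.
\end{claim}

\begin{proof}
The first statement follows from (P1). Suppose that $e$ is rejected. All digits lie between $1$ and $B-1$, so $\val$ is injective. Thus $\Delta$ is a nonzero integer multiple of $\xi\zeta$, and $1-h(w)\ge0$ for every $w$.

By (P2), there is a length at which, for every $w$ of that length, $x(w)$ and $y(w)$ carry different digits in some position. Such a mismatch persists when $w$ is extended. Hence there is a $j$ such that for all sufficiently long $w$ the first mismatch is in a position at most $j$. For these $w$,
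\[
|\Delta|\ge B^{-j}\Bigl(1-\frac{k}{B-1}\Bigr)\ge\tfrac12B^{-j}.
\]
On the other hand, $s\to0$ uniformly as $|w|\to\infty$. So for all but finitely many $w$, the vector $(\Delta^2,s)$ lies in the rational cone
\[
K_0=\{(t,s)\in\R\times\R^6:\|s\|_\infty\le t\}.
\]
By~\eqref{eq:contract}, this cone is invariant under the maps~\eqref{eq:update}. The linear form $t-s_6/B$, which computes $1-h$, is nonnegative on it. Adjoin the finitely many remaining vectors $(\Delta^2,s)$ to $K_0$ as further generators. The resulting cone satisfies the hypotheses of Lemma~\ref{lem:cone-to-rep}.
\end{proof}

Let $\Sigma=\Gamma\cup\{\#\}$, and define a series over $\Sigma$ by
\[
g(w_0\#w_1\#\cdots\#w_j)=h(w_0)h(w_1)\cdots h(w_j),\qquad w_i\in\Gamma^* .
\]
If $(\alpha,\mu,\eta)$ is the representation from Claim~\ref{cl:seven}, then setting $\mu(\#)=\eta\alpha$ gives a nonnegative rational representation of $g$ of dimension $7$.

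If $e$ is accepted, then repeating a word with $h(w)>1$ shows that $g$ is unbounded. If $e$ is rejected, we use the identity
\[
1-g(w_0\#\cdots\#w_j)=\sum_{i=0}^j h(w_0)\cdots h(w_{i-1})\bigl(1-h(w_i)\bigr).
\]
It says that $1-g=(h\cdot\#)^*\cdot(1-h)\cdot\chi$, where $\chi$ is the characteristic series of $\{\epsilon\}\cup\#\Sigma^*$. By Claim~\ref{cl:h}, the series $1-g$ is then $\Q$-realizable.

\subsubsection*{Attaching the irrational part}

Over the alphabet $\Sigma\cup\{c,d\}$ define
\[
f_e=1+g\cdot\tau .
\]
This series is positive and rational-valued. It has a nonnegative representation over $\Q(\sqrt2)$ of dimension $1+7+2=10$, computable from $e$.

Let $\Cert(e,n)$ be the following statement. There exist a real number $C$ and a cone $K\subseteq\R\times\R^7$, defined by at most $2^n+16$ linear inequalities with real coefficients, such that
\begin{itemize}
\item $(1,\alpha)\in K$;
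\item $K$ is invariant under $(t,z)\mapsto(t,z\mu(a))$ for every $a\in\Sigma$;
\item $z\eta\le Ct$ for all $(t,z)\in K$.
\end{itemize}
This is a first-order sentence over the reals with rational constants, so it is decidable~\cite{Tarski}. We verify the three properties in item~2.

(a) Suppose that $e$ is rejected. For $w\in\Sigma^*$ and $v\in\{c,d\}^*$ we have
\[
f_e(wv)=\bigl(1-g(w)\bigr)+g(w)\bigl(1+\tau(v)\bigr),
\]
and $f_e$ equals $1$ outside the regular language $\Sigma^*\{c,d\}^*$. The series $g$ and $1-g$ are $\Q$-realizable, and so is $1+\tau$ by Lemma~\ref{lem:one-plus-tau}. Hence $f_e$ is $\Q$-realizable.

(b) Suppose that $\ord_\Q(f_e)\le n$, and let $\mathcal C$ be the corresponding state cone. For $z\in\R^7$ write $g_z(w)=z\mu(w)\eta$, and let
\[
K=\{(t,z):t+g_z\cdot\tau\in\mathcal C\}.
\]
This cone contains $(1,\alpha)$, and it has the required invariance because $\mathcal C$ is shift-invariant. By Lemma~\ref{lem:rep-to-cone} it has at most $2^n$ facets. A further $16$ inequalities suffice to define its linear span.

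It remains to find $C$. Let $\mathcal C'$ be the restriction of $\mathcal C$ to the alphabet $\{c,d\}$. Let $K'$ consist of the pairs $(t,x)\in\R\times\R^2$ for which $v\mapsto t+\frac12xD_v\vone$ lies in $\mathcal C'$. By Lemma~\ref{lem:rep-to-cone} and shift-invariance, $K'$ satisfies the hypotheses of Lemma~\ref{lem:bounded} with $\delta=1$. Let $C$ be the constant given by that lemma. For $(t,z)\in K$, the restriction of $t+g_z\cdot\tau$ to $\{c,d\}^*$ is $t+(z\eta)\tau$. Therefore $(t,z\eta,z\eta)\in K'$, and so $z\eta\le Ct$.

(c) If $\Cert(e,n)$ holds, then $(1,\alpha\mu(w))\in K$ for every $w\in\Sigma^*$, and hence $g(w)\le C$. Thus $g$ is bounded, and $e$ is not accepted.

\subsection{Prescribed Fields}\label{sec:fields}

In this section we prove Proposition~\ref{prop:series}~(3). We multiply together $m$ expressions, the $i$th of which has a cancelling leading term. The cancellation can be made explicit using $\theta_i$, and one such cancellation will suffice for a nonnegative representation.

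Let $\mathbb E=\Q(\theta_1,\dots,\theta_m)\subseteq\R$. Choose $\omega\in\mathbb E$ with $\omega>1$ and $|\sigma(\omega)|<1$ for every embedding $\sigma\colon\mathbb E\to\mathbb C$ other than the identity. This is possible because $\mathbb E$ is dense in $\mathbb E\otimes_\Q\R$. Only the identity embedding fixes $\omega$, so $\omega$ generates $\mathbb E$, and the numbers $\sigma(\omega)$ are distinct. For $\beta\in\mathbb E$ and $1\le i\le m$ define the sequences
\[
T_\beta(n)=\sum_\sigma\sigma(\beta)\sigma(\omega)^n,\qquad U=T_1+[\mathbb E:\Q],\qquad E_i=T_{\theta_i}-\theta_iT_1 .
\]
The sequences $T_\beta$ are rational-valued, being traces, and are $O(\omega^n)$. We have $U(n)\ge\omega^n$. The sequence $E_i$ takes values in $\Q(\theta_i)$. Its term $\omega^n$ cancels, so all its characteristic roots have modulus less than $1$.

Fix a large integer $C$. The sequences $U$, $CU\pm T_1$, and $CU\pm T_{\theta_i}$ are then positive with dominant root $\omega$, and the sequences $C\pm E_i$ are positive with dominant root $1$. By Theorem~\ref{thm:soittola}, the former are $\Q$-realizable and the latter are $\Q(\theta_i)$-realizable.

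For $\mathbf n=(n_1,\dots,n_{2m})$ put
\[
H(\mathbf n)=\prod_{i=1}^m\bigl(T_1(n_{2i-1})T_{\theta_i}(n_{2i})-T_{\theta_i}(n_{2i-1})T_1(n_{2i})\bigr),\qquad
G(\mathbf n)=\sum_{j=1}^{2m}\prod_{l\ne j}U(n_l).
\]
The $i$th factor of $H$ can also be written as
\begin{equation}\label{eq:cancel}
T_1(n_{2i-1})E_i(n_{2i})-E_i(n_{2i-1})T_1(n_{2i}).
\end{equation}
Define a rational-valued series $f$ over $\{a,b\}$ by
\begin{equation}\label{eq:fields}
f(a^{n_1}ba^{n_2}b\cdots ba^{n_{2m}})=1+H(\mathbf n)+2^mC^{2m}G(\mathbf n),
\end{equation}
and by $f(w)=1$ on all other words. Item~3 follows from the next two claims.

\begin{claim}
The series $f-1$ is $\Q(\theta_i)$-realizable for each $i$. In particular, $f$ is positive.
\end{claim}

\begin{proof}
Use~\eqref{eq:cancel} for the $i$th factor only, and expand $H$ into $2^m$ products $\prod_lx_l(n_l)$. In each product exactly one of the sequences $x_l$ is $\pm E_i$, and each of the others is $\pm T_1$ or some $\pm T_{\theta_j}$. Put $X_l=C$ in the first case and $X_l=CU$ otherwise. Then
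\[
\prod_lX_l(n_l)+\prod_lx_l(n_l)
=2^{1-2m}\sum_{\substack{s\in\{\pm1\}^{2m}\\ s_1\cdots s_{2m}=1}}\ \prod_l(X_l+s_lx_l)(n_l).
\]
Each product on the right is a Cauchy product of $\Q(\theta_i)$-realizable series over $\{a\}$, separated by letters $b$. Summing this identity over the $2^m$ products uses up $2^m$ terms of the form $C^{2m}\prod_{l\ne j}U(n_l)$. What is left of $2^mC^{2m}G$ is a nonnegative integer combination of such terms, and is therefore $\Q$-realizable.
\end{proof}

\begin{claim}
If $f$ is $\F$-realizable, then $\theta_i\in\F$ for some $i$.
\end{claim}

\begin{proof}
Take a nonnegative representation of $f$ over $\F$. Summing over the states at the beginning and end of each block $a^{n_l}$, we write~\eqref{eq:fields} as a finite sum of products
\begin{equation}\label{eq:term}
y_1(n_1)\cdots y_{2m}(n_{2m}),
\end{equation}
where each $y_l$ is a nonnegative linear recurrent sequence over $\F$.

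By~\eqref{eq:cancel}, the right-hand side of~\eqref{eq:fields} is $o(\omega^{n_1+\dots+n_{2m}})$ as $\min_ln_l\to\infty$. By nonnegativity, so is each product~\eqref{eq:term}. The variables $n_l$ can be chosen independently, so each product has a factor with $y_l(n)=o(\omega^n)$. The generating function of this factor has no pole at $1/\omega$, so $\omega$ is not a root of its minimal polynomial. That polynomial has coefficients in $\F$. Hence no conjugate of $\omega$ over $\F$ is a root either.

Suppose that no $\theta_i$ lies in $\F$. For each $i$ choose an embedding $\sigma_i\colon\F(\omega)\to\mathbb C$ that fixes $\F$ and moves $\theta_i$. For large $n_1,\dots,n_{2m}$, the function~\eqref{eq:fields} has a unique expansion as a sum of exponentials with polynomial coefficients. Consider the coefficient of
\[
\prod_{i=1}^m\omega^{n_{2i-1}}\,\sigma_i(\omega)^{n_{2i}} .
\]
By the previous paragraph it vanishes in every product~\eqref{eq:term}, and so in their sum. It vanishes in $1$ and in $G$, because each of their terms is constant in some variable and no conjugate of $\omega$ equals $1$. In $H$, however, it equals $\prod_i(\sigma_i(\theta_i)-\theta_i)\ne0$. This is a contradiction.
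\end{proof}

\section{Conclusions}

We have shown that irrationality has much stronger effects in hidden Markov models than in factorizations of finite matrices. The single number $\sqrt2$ saves at most a factor of two in an NMF. In a chain it can save an unbounded number of states when three states are used, and a number with no computable bound when ten are used. No algorithm can tell whether it is needed at all.

We leave three questions open. First, our undecidability proof needs ten states, and we do not know the least number for which Theorem~\ref{thm:undecidable} holds. Section~\ref{sec:three} suggests that already the case of three states involves the existence of invariant polygons for families of $2\times2$ matrices.

Second, we have not proved a converse to Theorem~\ref{thm:fields}. If a rational-valued process is generated by some chain, are the fields over which it can be generated always those that contain a member of some finite list of number fields? A positive answer would mean that Diophantine obstructions, such as a conic without rational points, disappear once extra states are allowed.

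Third, the chains in Theorem~\ref{thm:undecidable} are given over $\Q(\sqrt2)$. For a chain given over $\Q$, Theorem~\ref{thm:three} shows that the real optimum is no guide to the rational one. We do not know whether some other algorithm approximates $\st_\Q$ within a constant factor on such inputs.

\appendix
\section{Optimality of three states}\label{app:free}

We show that Theorem~\ref{thm:three} fails if three is replaced by two.

\begin{proposition}
Let $p$ be the process of a rational chain. If $\st_\R(p)\le2$, then $\st_\Q(p)=\st_\R(p)$.
\end{proposition}

\begin{proof}
Let $V$ be the real span of the series $w\mapsto p(uw)$, where $u$ ranges over all words. Its dimension $r$ satisfies $r\le\st_\R(p)\le2$, and it has a basis of rational-valued series. Let $\mathcal C$ be the state cone of a rational chain for $p$.

The cone $V\cap\mathcal C$ contains $p$ and is shift-invariant. By Lemma~\ref{lem:rep-to-cone} it is a rational cone with respect to the chosen basis. It contains no line, since its members are nonnegative. As $r\le2$, it is generated by at most $r$ nonzero rational-valued series $g_i$.

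Every $g\in V$ satisfies $\sum_ag(wa)=g(w)$ for all $w$. A nonzero nonnegative such series has $g(\epsilon)>0$, so we may rescale to obtain $g_i(\epsilon)=1$. Write
\[
p=\sum_i\pi_ig_i,\qquad g_i(aw)=\sum_j\mu(a)_{i,j}\,g_j(w)
\]
with nonnegative rational coefficients. Evaluating at $w=\epsilon$ gives $\pi\vone=1$ and $\sum_a\mu(a)\vone=\vone$. Thus $(\pi,\mu,\vone)$ is a rational chain for $p$ with at most $r$ states.
\end{proof}

\end{document}
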